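# Distributed $H_\infty$ consensus estimation with local knowledge of a Markovian network: the optimal level is not computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust estimation of a linear plant by a network whose links and sensors are switched by a finite Markov chain. The initial state of the chain is known, and each node may use the history of its own links and sensor, but not the global state. Channel disturbances may be adapted to the chain. We prove that no algorithm approximates the optimal mean-square $H_\infty$ disagreement level within any constant factor. This holds for a scalar plant, an acyclic graph and an irreducible chain, and for every class of filters between first-order consensus observers with history-dependent gains and arbitrary causal filters. It follows that every algorithmically checkable sufficient condition, including any computable hierarchy of LMIs with rank constraints, is conservative by an unbounded factor. Linear filters with a finite memory of the local modes can also be worse than the optimum by an unbounded factor. Finally, for three nodes with a shared measurement disturbance, it is undecidable whether the optimal level is zero or at least one.

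*Keywords:* Distributed robust estimation, Markovian networks, local mode information, undecidability, expander graphs.

## 1. Introduction

A node of a randomly switching sensor network knows which messages reach it and how its own sensor behaves. It seldom knows the state of the whole network. Ugrinovskii [1] formulated $H_\infty$ consensus estimation [2] under this constraint. In that model the global state is a Markov chain, while the local states may be dependent and non-Markovian. Following [3], the local gains in [1] are computed from linear matrix inequalities (LMIs) with rank constraints. These conditions are sufficient, and they are accompanied by separate necessary conditions.

This leaves open what level of disagreement can be achieved with local information, and whether better conditions can find it. There is reason to hope so. For discrete-time systems with an observed mode, Lee and Dullerud [4] characterized uniform disturbance attenuation by a sequence of LMIs, using controllers that remember finitely many modes.

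We show that no such theory exists for the model of [1], once nodes are allowed to remember their local states. As in [1], performance is conditioned on a given initial state of the chain and channel disturbances may be adapted to the chain. We allow the filters to be designed for that initial state.

Our main result, Theorem 1, reduces the halting problem to the following alternative, for any prescribed factor $K$. Either first-order consensus observers with history-dependent gains achieve a level $\gamma$, or no causal filters, linear or not, achieve $K\gamma$. The plant is $\dot x=x+\xi$, and every sensor and link has its own disturbance. If the global state is broadcast, static gains achieve $\gamma$ in both cases. Thus the difficulty in these networks is caused by the locality constraint.

Our second contribution concerns design methods. Every checkable sufficient condition misses the optimum by an unbounded factor (Corollary 1). So does the class of linear filters, of any order, scheduled by finite automata (Theorem 2). A separate three-node construction with shared measurement noise shows that checkable necessary conditions are also incomplete (Theorem 3).

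Undecidability is known in neighbouring subjects. Boundedness of matrix products is undecidable [5], although the joint spectral radius can be approximated to any accuracy. The gap theorem of Condon and Lipton for probabilistic automata [6,7] gives inapproximability for partially observed Markov decision processes [8], where the decision maker steers the hidden state. Games between imperfectly informed players are undecidable [9], also in continuous time [10]. The work closest to ours is that of Berwanger and van den Bogaard [11]. They prove undecidability for two players who read correlated words and must agree exactly on a binary decision.

These results do not give a gap for estimation. A filter cannot steer the chain, its output is real, and disagreement has a quadratic price. It can therefore interpolate between conflicting decisions. Our reduction uses a guessing problem in which interpolation does not help. We let an expander act on the coin sequence of a probabilistic automaton, and show each node a different image of that sequence. If the automaton rarely accepts, the nodes can arrange that few of them are wrong on *every* history. If it often accepts some word, a large error is unavoidable on some history, and a channel disturbance can be concentrated there.

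Section 2 states the estimation problem, and Section 3 treats the guessing problem. Section 4 proves the main result. Section 5 derives its consequences for design conditions and memory. Section 6 presents the three-node example, whose analysis is in the Appendix.

**Notation.** $\|\cdot\|_2$ is the norm of $L_2[0,\infty)$, $\|x\|_P^2=x'Px$, and $1_E$ is the indicator of $E$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Turing machines start on a blank tape.

## 2. Problem formulation

### 2.1 Networks with Markovian switching

We use the model of [1]. There are $N$ nodes. The *local state* $\eta_i(t)$ of node $i$ consists of its current set of in-neighbours $\mathbf V_i(t)$ and its current sensor matrices $(C_i,D_i,\bar D_i)$. The *global state* $\eta=(\eta_1,\dots,\eta_N)$ is a finite, irreducible, time-homogeneous Markov chain with rate matrix $\Lambda$ and a given initial state. We put $\mathbf a_{ij}(t)=1$ if $j\in\mathbf V_i(t)$, and $\mathbf a_{ij}(t)=0$ otherwise. The graph is weakly connected in every global state.

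### 2.2 Distributed estimation with $H_\infty$ consensus

The plant, the measurements and the received signals are

$$
\dot x=Ax+B_2\xi,\qquad y_i=C_ix+D_i\xi+\bar D_i\xi_i,\qquad v_{ij}=H_{ij}\hat x_j+G_{ij}w_{ij}\quad (j\in\mathbf V_i(t)). \tag{1}
$$

Here $x(0)=x_0$, $D_iD_i'+\bar D_i\bar D_i'>0$ and $G_{ij}G_{ij}'>0$. The disturbances $\xi,\xi_i\in L_2$ are deterministic. The $w_{ij}$ are adapted to $\eta$ and satisfy $\mathsf E\|w_{ij}\|_2^2<\infty$.

A *local filter* computes $\hat x_i(t)$ as a measurable function of $t$ and of the restrictions of $\eta_i$, $y_i$ and $(\mathbf a_{ij}v_{ij})_j$ to $[0,t]$. It may be nonlinear and infinite-dimensional. In all networks below the union of the graphs is acyclic, so any interconnection of local filters is well defined.

A special case is the *consensus observer*

$$
\dot{\hat x}_i=A\hat x_i+L_i(t)(y_i-C_i\hat x_i)+\sum_{j\in\mathbf V_i(t)}K_{ij}(t)(v_{ij}-H_{ij}\hat x_i),\qquad \hat x_i(0)=0. \tag{2}
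$$

In [1] the gains are functions of $\eta_i(t)$. We call them *history-dependent* if they are functions of $\eta_i|_{[0,t]}$.

Let $e_i=x-\hat x_i$, and define

$$
\Psi=\frac1N\sum_{i,j}\mathbf a_{ij}\|\hat x_i-\hat x_j\|^2,\qquad 
\mu_P=\|x_0\|_P^2+\|\xi\|_2^2+\frac1N\sum_i\Big(\|\xi_i\|_2^2+\sum_j\mathsf E\|\mathbf a_{ij}w_{ij}\|_2^2\Big).
$$

**Definition 1.** A network of filters *achieves the level* $\gamma$ if the following hold.

1. Without disturbances, every $e_i$ tends to zero exponentially in mean square, and also almost surely.
2. For some $P>0$, and for all $x_0$ and all disturbances,
$$\mathsf E\int_0^\infty\Psi\,dt\le\gamma^2\mu_P. \tag{3}$$
3. For all $x_0$ and all disturbances, $\mathsf E\|e_i\|_2^2<\infty$ and $e_i(t)\to0$ almost surely.

The *optimal level* $\gamma^*$ is the infimum of the levels achieved by local filters. An *instance* consists of the switching network, its initial state and the matrices in (1). All its numerical data are rational.

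## 3. An auxiliary guessing problem

### 3.1 Automata and expanders

A *coin automaton* is a deterministic finite automaton that reads a binary word $\pi$ of length $\ell\ge1$ in parallel with $\ell$ coin bits. The *acceptance probability* of $\pi$ is the fraction of coin sequences that lead to acceptance.

**Lemma 1** (Condon and Lipton [6]; see [7, Theorems 1 and 7 and Section 4.3.3]). *Given a Turing machine $\mathcal M$ and a rational $\delta\in(0,1/2)$, one can construct a coin automaton with the following property. If $\mathcal M$ halts, some word has acceptance probability at least $1/2$. Otherwise every word has acceptance probability at most $\delta$.*

Let $R_\ell=(\mathbf Z/2^\ell\mathbf Z)^2$. Let $\tau_1,\dots,\tau_4$ be the permutations that send $(u,v)$ to $(u+1,v)$, $(u,v+1)$, $(u+v,v)$ and $(u,u+v)$.

**Lemma 2** (Margulis [12], Gabber and Galil [13]; see [14, Theorem 2.3]). *There is $c>0$ such that $\sum_{r=1}^4\|f-f\circ\tau_r\|^2\ge c\|f\|^2$ for all $\ell\ge1$ and all $f:R_\ell\to\mathbf R$ with zero sum.*

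Consider the list of sixteen maps formed by the $\tau_r$, their inverses and eight copies of the identity. Let $Wf$ be the average of $f\circ\tau$ over this list. The operator $W$ is symmetric and positive semidefinite, and

$$\langle f,(I-W)f\rangle=\tfrac1{16}\sum_r\|f-f\circ\tau_r\|^2 .$$

Hence its norm on functions with zero sum is at most a rational constant $\beta\in[1/16,1)$, independent of $\ell$.

Fix an integer $k$ with $\beta^k<1/2$, and put

$$m=16^k,\qquad \delta=\beta^k .$$

Note that $\delta m\ge1$. Let $\sigma_1,\dots,\sigma_m$ be all $k$-fold compositions of maps in the list, counted with multiplicity. Then $\frac1m\sum_jf\circ\sigma_j=W^kf$.

We identify $\rho\in R_\ell$ with its sequence of $\ell$ pairs of binary digits, least significant first. Each $\sigma_j$ has the form $\rho\mapsto U\rho+z$, with integer coefficients independent of $\ell$. It is therefore computed digit by digit by a finite transducer (cf. [15]). The transducer starts with carry $z$. On reading a digit pair $d$, it outputs $(Ud+z)\bmod2$ and replaces $z$ by $\lfloor(Ud+z)/2\rfloor$. The carries stay bounded.

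### 3.2 Guessing a hidden bit

Fix $\ell$, write $R=R_\ell$, and let $S\subseteq R$. A *trial* is a pair $(b,\rho)$ with either $b=0$ and $\rho\in R$, or $b=1$ and $\rho\in S$. There are $m$ players. Player $j$ knows $S$, sees $\sigma_j^b\rho$, and guesses $b$. Here $\sigma_j^0$ is the identity.

**Lemma 3.**

*(a) If $|S|\le\delta|R|$, one can compute functions $g_j:R\to\{0,1\}$ such that, in every trial,*
$$\sum_{j}\big(g_j(\sigma_j^b\rho)-b\big)^2\le3\delta m .$$

*(b) Let $|S|\ge|R|/2$. Let $f_1,\dots,f_m$ map $R$ into a Hilbert space, and let $z$ belong to that space. Then, in some trial,*
$$\sum_j\|f_j(\sigma_j^b\rho)-bz\|^2\ge\frac m6\|z\|^2 .$$

*Proof.* (a) Form a bipartite multigraph with left side $S$ and right side $R$. For every $\rho\in S$ and every $j$, it has an edge $(\rho,j)$ from $\rho$ to $\sigma_j\rho$. We use the standard expander mixing estimate [16]. The number of edges between $X\subseteq S$ and $Y\subseteq R$ is

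$$
m\langle1_X,W^k1_Y\rangle\le m\frac{|X||Y|}{|R|}+\delta m\sqrt{|X||Y|}\le\tfrac32\delta m\,(|X|+|Y|).
$$

Thus every nonempty induced subgraph has a vertex of degree at most $3\delta m$. Remove such vertices one at a time, breaking ties by a fixed rule, and assign to each the edges removed with it. No vertex receives more than $3\delta m$ edges.

Set $g_j(\sigma_j\rho)=1$ if $\rho\in S$ and the edge $(\rho,j)$ is assigned to its right end. Set all other values to zero. The wrong guesses in a trial $(0,\rho)$ correspond to the edges assigned to the right vertex $\rho$. Those in a trial $(1,\rho)$ correspond to the edges assigned to the left vertex $\rho$.

(b) For every $j$ and every $\rho\in S$,
$$\|f_j(\sigma_j\rho)\|^2+\|f_j(\sigma_j\rho)-z\|^2\ge\|z\|^2/2 .$$
These are the losses of player $j$ in the trials $(0,\sigma_j\rho)$ and $(1,\rho)$. Since $\sigma_j$ is injective, the total loss over all trials is at least $m|S|\|z\|^2/2$. There are $|R|+|S|\le3|S|$ trials. $\square$

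## 4. The main result

**Theorem 1.** *For every integer $K\ge2$ there are a rational $\gamma_K>0$, an integer $N\le K^{c_0}$ with $c_0$ an absolute constant, and an algorithm that maps each Turing machine $\mathcal M$ to an instance with the following properties. The instance has the plant $\dot x=x+\xi$, $N$ nodes, an acyclic union graph, and $H_{ij}=1$ on all links.*

*(a) If $\mathcal M$ does not halt, consensus observers (2) achieve $\gamma_K$. Their gains are bounded, history-dependent, and computable from the local history.*

*(b) If $\mathcal M$ halts, then $\gamma^*>K\gamma_K$.*

*(c) In both cases, observers (2) whose gains are functions of the current global state achieve $\gamma_K$.*

*Consequently, no algorithm returns a number in $[\gamma^*,K\gamma^*]$ for every such instance. The same is true of the optimal level in any class of local filters that contains the observers in (a).*

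The integer $k$ of Section 3 will be chosen in terms of $K$ in Section 4.2. Take the coin automaton given by Lemma 1 for $\mathcal M$ and $\delta$. For a word $\pi$ of length $\ell$, let $S(\pi)$ be the set of $(u,v)\in R_\ell$ such that $\pi$ is accepted when the digits of $u$ serve as coins. Then $|S(\pi)|/|R_\ell|$ is the acceptance probability of $\pi$.

### 4.1 The network

**The chain.** There are an idle state $\iota$, two test states $\mathsf T_0,\mathsf T_1$, and finitely many reading states. The chain starts at $\iota$. On leaving $\iota$ it selects a bit $b$. Each jump into a reading state generates one letter of a word $\pi$ and one digit pair of a sequence $\rho$. A reading state records:

- the bit $b$, the parity of the current length, and the last letter;
- the state of the coin automaton and the carries of the $m$ transducers;
- for each $j$, the last digit pair of $\sigma_j^b\rho$.

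From a reading state the chain may generate any further letter and digit pair, or return to $\iota$. It may also enter $\mathsf T_0$ if $b=0$, and $\mathsf T_1$ if $b=1$ and the coin automaton is in an accepting state. From a test state it returns to $\iota$.

We keep only the states reachable from $\iota$. Every holding rate is $1$, and the permitted successors of a state are equally likely. The chain is irreducible. Its jump times form a Poisson process independent of the sequence of states.

**The nodes.** There are $N=m^2+m+3$ nodes.

| Node | Measurement | In-neighbours |
|---|---|---|
| source $s$ | $x+\xi_s$ | none |
| relay $p$ | $\xi_p$ | $s$ |
| selector $q$ | $\bar D_q\xi_q$ | $p$ in state $\mathsf T_1$, otherwise $s$ |
| voters $j=1,\dots,m$ | $x+\bar D_j\xi_j$ | $s$ and $p$ |
| $m$ monitors $i$ for each voter $j$ | $x+\xi_i$ | $j$ and $q$ |

We take $G_{qs}=G_{qp}=1/m$, and $G_{ij}=1$ on all other links.

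The positive integer $\bar D_j$ encodes a label. This label is "idle" in $\iota$ and "test" in both test states. In a reading state it consists of the parity, the last letter, and the last digit pair of $\sigma_j^b\rho$. The positive integer $\bar D_q$ encodes the whole state of the chain, so the chain is indeed the tuple of local states.

Thus, on the way from $\iota$ to a test state, voter $j$ observes exactly the jump times, the word $\pi$ and the sequence $\sigma_j^b\rho$. The pair $(b,\rho)$ is a trial for $S(\pi)$, and every trial can occur.

### 4.2 Proof of (a) and (c)

Suppose that $\mathcal M$ does not halt. Lemma 3(a) then gives functions $g_j^\pi$ for every $\pi$. During a test, voter $j$ sets $\theta_j=g_j^\pi(\sigma_j^b\rho)$. At other times it sets $\theta_j=0$. The selector sets $\theta_q=1$ in $\mathsf T_1$, and $\theta_q=0$ otherwise. These quantities are computable from the local histories, and

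$$
\sum_{j=1}^m(\theta_j(t)-\theta_q(t))^2\le3\delta m\qquad\text{for all }t. \tag{4}
$$

Choose $L_s=K_{ps}=2$. A voter or selector $i$ applies the gain $2$ to the link from $p$ when $\theta_i=1$, and to the link from $s$ when $\theta_i=0$. Each monitor applies the gain $m+1$ to the link from $q$. All other gains are zero.

Fix a sample path, and put

$$
\mathcal W^2=x_0^2+\|\xi\|_2^2+\sum_i\|\xi_i\|_2^2+\sum_{i,j}\|\mathbf a_{ij}w_{ij}\|_2^2 .
$$

Let $d_i=\hat x_i-\hat x_s$ and $u=2(e_s+\xi_s)$. For a voter or selector $i$, let $n_i$ be the term $G_{ij}w_{ij}$ of the link currently in use. Then

$$
\dot e_s=-e_s+\xi-2\xi_s,\qquad \dot d_p=-d_p+2w_{ps}-u,\qquad \dot d_i=-d_i+2(\theta_id_p+n_i)-u, \tag{5}
$$

and all the $d$'s start at zero. Hence each of $\|e_s\|_2$, $\|u\|_2$, $\|d_p\|_2$, $\|d_q\|_2$ and $\|d_j\|_2$ is $\lesssim\mathcal W$. The links into $p$, $q$ and the voters therefore contribute $\lesssim m\mathcal W^2$ to $N\int\Psi\,dt$.

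For a monitor $i$, the difference $r_i=\hat x_i-\hat x_q$ satisfies

$$
\dot r_i=-mr_i+(m+1)w_{iq}-2(\theta_qd_p+n_q-d_q),\qquad r_i(0)=0. \tag{6}
$$

Thus $\|r_i\|_2\lesssim\|w_{iq}\|_2+\mathcal W/m$. Summing over the $m^2$ monitors gives $\sum_i\|r_i\|_2^2\lesssim\mathcal W^2$.

It remains to bound the contribution of the links from voters to monitors. Subtracting the equations for $d_j$ and $d_q$, and using (4), we obtain

$$
\sum_j\|d_j-d_q\|_2^2\lesssim\delta m\|d_p\|_2^2+\sum_j\|n_j\|_2^2+m\|n_q\|_2^2\lesssim\delta m\,\mathcal W^2 .
$$

The last step uses $\|n_q\|_2\le\mathcal W/m$ and $\delta m\ge1$. These links contribute at most $2\sum_i\|r_i\|_2^2+2m\sum_j\|d_j-d_q\|_2^2$. Altogether, for an absolute constant $C$,

$$
N\int_0^\infty\Psi\,dt\le C^2\delta m^2\,\mathcal W^2 . \tag{7}
$$

Since $\mathsf E\mathcal W^2\le N\mu_1$, condition (3) holds with $P=1$ and $\gamma=C\sqrt\delta\,m$.

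Equations (5) and (6) form a cascade of stable scalar systems with bounded couplings. Without disturbances, the errors therefore decay exponentially, uniformly over sample paths. With disturbances, $\|e_i\|_2\lesssim\mathcal W$ and $\dot e_i\in L_2$ almost surely, so $e_i(t)\to0$ almost surely. This verifies Definition 1.

Now choose the least $k$ with $\delta<1/2$ and $C\sqrt\delta\le1/(4K)$, and set

$$\gamma_K=\frac m{4K}.$$

Then $k\lesssim\log K$, which gives the bound on $N$. This proves (a).

If the global state is available, take $\theta_j=\theta_q$. Then (4) holds whether or not $\mathcal M$ halts, which proves (c).

### 4.3 Proof of (b)

Let arbitrary local filters achieve a level $\gamma$. For $a\in\{0,1\}$, let $X_i^a$ be their estimates when $x_0=a$ and there are no disturbances. By Definition 1,

$$
\mathsf E\int_0^\infty|X_i^a(t)-ae^t|^2dt<\infty. \tag{8}
$$

The local states of $s$ and $p$ are constant, so $X_s^a$ and $X_p^a$ are deterministic. Put $\varphi=X_s^1-X_s^0$. Then $\varphi-e^t\in L_2$.

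Fix any word $\pi$, of length $\ell$, and a trial $(b,\rho)$ for $S(\pi)$. Let $E$ be the event that the chain makes exactly $\ell+1$ jumps in $[0,1]$, generating $(b,\pi,\rho)$ and entering $\mathsf T_b$. For $t\ge1$, let $E_t$ be the event that $E$ occurs and there is no jump in $(1,t]$. Then

$$\mathsf P(E_t)=\mathsf P(E)e^{1-t}>0 .$$

Given $E_t$, the vector $\mathbf t$ of the $\ell+1$ jump times has the uniform distribution $\lambda$ on the ordered simplex in $[0,1]^{\ell+1}$. This distribution is the same for all trials.

For $T>1$, take $x_0=0$ and let all disturbances vanish except

$$
w_{ps}(t)=\varphi(t)\big(1_{\{t\le1\}}+1_{\{1<t\le T\}}1_{E_t}\big),\qquad w_{qs}(t)=bm\,\varphi(t)1_{\{t\le1\}}. \tag{9}
$$

These are admissible adapted disturbances. On $E_t$, with $1<t\le T$, the following statements hold throughout $[0,t]$.

- The source outputs $X_s^0$.
- The relay measures zero and receives $X_s^1$. It therefore outputs $X_p^1$.
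- The selector measures zero. If $b=0$, it receives $X_s^0$. If $b=1$, it receives $X_s^1$ before the test and $X_p^1$ during the test. In either case it outputs $X_q^b$.
- Each voter measures zero and receives $X_s^0$ and $X_p^1$. These signals do not depend on the trial.

Hence, on $E_t$, the output of voter $j$ has the form $f_{j,\sigma_j^b\rho}(\mathbf t,t)$. For the fixed word $\pi$, this function depends on the trial only through $\sigma_j^b\rho$.

Introduce the Hilbert norm

$$
\|f\|_T^2=\int_1^Te^{1-t}\int f(\mathbf t,t)^2\,\lambda(d\mathbf t)\,dt,
$$

and put $Z_T=\|e^t\|_T$. Then $Z_T\to\infty$ as $T\to\infty$. Below, $O(\cdot)$ and $o(\cdot)$ refer to this limit, with the filters, $\pi$ and the trial fixed.

The energy of (9) is

$$N\mu_P=O(1)+\mathsf P(E)\|\varphi\|_T^2=\mathsf P(E)Z_T^2(1+o(1)).$$

Whatever a monitor of voter $j$ outputs, its two links contribute at least $\frac12|\hat x_j-\hat x_q|^2$ to $N\Psi$. Regard $X_q^b(t)$ on $E_t$ as a function of $(\mathbf t,t)$. Then

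$$
N\,\mathsf E\int_0^\infty\Psi\,dt\ge\frac m2\,\mathsf P(E)\sum_j\|f_{j,\sigma_j^b\rho}-X_q^b\|_T^2 .
$$

By (8), $\|X_q^b-be^t\|_T=O(1)$. Substituting these relations into (3) and cancelling $\mathsf P(E)$ gives

$$
\sum_{j=1}^m\|f_{j,\sigma_j^b\rho}-be^t\|_T^2\le\Big(\frac{2\gamma^2}m+o(1)\Big)Z_T^2 . \tag{10}
$$

This holds for every word and every trial, whether or not $\mathcal M$ halts.

If $\mathcal M$ halts, choose $\pi$ with $|S(\pi)|\ge|R_\ell|/2$. It has finitely many trials, so the term $o(1)$ in (10) is uniform over them. Lemma 3(b), with $z=e^t$, gives $m/6\le2\gamma^2/m$. Hence

$$\gamma^*\ge m/\sqrt{12}>m/4=K\gamma_K .$$

Finally, a number in $[\gamma^*,K\gamma^*]$ exceeds $m/4$ exactly when $\mathcal M$ halts. The same reasoning applies to any class containing the observers in (a). $\square$

**Remark 1.** Inequality (7) holds on every sample path. Theorem 1 therefore remains true if all disturbances are allowed to be adapted, or if attenuation is required on every sample path. Also, $\sum_i\|e_i\|_2^2\lesssim m^2\mathcal W^2$. So, after enlarging $C$, the theorem remains true if the error penalty $\frac\delta N\sum_ie_i^2$ is added to $\Psi$.

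## 5. Requirements on design conditions and observer memory

By a *checkable sufficient condition* we mean an algorithm that receives an instance and a rational $\gamma$, and accepts only if local filters can achieve $\gamma$. It need not terminate when it does not accept.

Feasibility of finitely many polynomial equations and inequalities over the reals is decidable [17]. The definition thus covers the rank-constrained LMIs of [1], together with a search over their free parameters. It also covers any computable sequence of sufficient LMIs or bilinear matrix inequalities.

**Corollary 1.** *For every checkable sufficient condition and every integer $K\ge2$, there is an instance in which observers (2) with history-dependent gains achieve $\gamma_K$, but the condition accepts no level $\gamma\le K\gamma_K$.*

*Proof.* Suppose not. Given $\mathcal M$, form the instance of Theorem 1. Run $\mathcal M$ in parallel with the tests of all positive rational levels $\gamma\le K\gamma_K$. By (b), no test accepts if $\mathcal M$ halts. By (a) and the supposition, some test accepts if it does not halt. This decides the halting problem. $\square$

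We next show that the memory used in Theorem 1(a) cannot be made finite by raising the order of a linear filter. A *linear filter with finite mode memory* has the form

$$
\dot\zeta_i=\mathsf A_i\zeta_i+\mathsf B_i\mathbf u_i,\qquad \hat x_i=\mathsf C_i\zeta_i+\mathsf D_i\mathbf u_i,\qquad\zeta_i(0)=0,
$$

where $\mathbf u_i=(y_i,(\mathbf a_{ij}v_{ij})_j)$. The matrices are locally bounded measurable functions of time and of the state $\alpha_i$ of a finite automaton. This automaton reads the new local state at each jump of $\eta_i$. The order of the filter and the size of the automaton are arbitrary. The class contains the observers of [1], and all finite-dimensional linear filters scheduled by finitely many past local states.

**Theorem 2.** *For every integer $K\ge2$ there is an instance in which first-order observers (2) with history-dependent gains achieve $\gamma_K$, but no network of linear filters with finite mode memory achieves $K\gamma_K$.*

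*Proof.* Consider the instance constructed from $\mathcal M$. A *certificate* consists of a finite automaton for each voter $j$, and a rational number $h_j(\alpha)$ for each state $\alpha$ of that automaton, such that

$$
\sum_j(h_j(\alpha_j)-b)^2\le m/7 \tag{11}
$$

for every word $\pi$ and every trial $(b,\rho)$ for $S(\pi)$. Here $\alpha_j$ is the state reached along the corresponding path from $\iota$ to $\mathsf T_b$.

The tuples $(b,\alpha_1,\dots,\alpha_m)$ that occur can be found by searching a finite product graph. Thus a proposed certificate can be checked. By Lemmas 1 and 3(b), the existence of a certificate implies that $\mathcal M$ does not halt. Since the non-halting machines cannot be enumerated, some non-halting $\mathcal M$ has no certificate. Fix such a machine. Theorem 1(a) applies to its instance.

Suppose that linear filters with finite mode memory achieve $\gamma=K\gamma_K=m/4$ in this instance. Split (9) into its part on $[0,1]$ and its part on $(1,T]$. Under the first part alone, $\hat x_s=0$. Since the link from $s$ to voter $j$ is always present, (3) bounds $\mathsf E\|\hat x_j\|_2^2$ independently of $T$. By linearity, (10) remains valid if each voter's output is replaced by its response to the second part alone.

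This response starts from rest at time $1$. On $E_t$, the voter's inputs are the same for all words and trials, and its automaton stays in the state $\alpha_j$. The response is therefore a function $\tilde f_{j,\alpha_j}(t)$. Put

$$h_j^T(\alpha)=\langle\tilde f_{j,\alpha},e^t\rangle_T/Z_T^2 .$$

By (10) and the Cauchy–Schwarz inequality, for every word and trial,

$$\limsup_{T\to\infty}\sum_j(h_j^T(\alpha_j)-b)^2\le 2\gamma^2/m=m/8 .$$

Only finitely many pairs $(j,\alpha)$ occur, and for each of them $h_j^T(\alpha)$ stays bounded as $T\to\infty$. Choose a sequence of values of $T$ along which all these numbers converge. Sufficiently close rational approximations of the limits satisfy (11). This gives a certificate, a contradiction. $\square$

## 6. A three-node example

Theorem 1 uses a number of nodes that grows with $K$, and its observers have unbounded memory. We now give an undecidability result that needs neither feature. Its lower bound uses only deterministic disturbances. In exchange, the sensors share one measurement disturbance, as (1) permits. The construction also uses the fact that Definition 1 puts no numerical bound on the estimation error.

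Consider

$$
\dot x=x+B\xi^{(1)},\qquad y_i=c_i\big(\chi_ix+\xi^{(2)}\big),\quad i=1,2,3. \tag{12}
$$

The local state determines the sensor status $\chi_i\in\{0,1\}$ and the positive integer $c_i$. There are two permanent links, from nodes 1 and 2 to node 3, with $H_{3j}=G_{3j}=1$.

**Theorem 3.** *There is an algorithm that maps each Turing machine $\mathcal M$ to an instance of the form (12) such that:*

*(a) If $\mathcal M$ halts, every level $\gamma>0$ is achieved by finite-dimensional linear local filters, switched and reset by finite automata with timers. In particular, $\gamma^*=0$.*

*(b) If $\mathcal M$ does not halt, then $1\le\gamma^*<\infty$.*

The proof is in the Appendix. Halting corresponds to the existence of measurements whose availability is common knowledge to nodes 1 and 2. The connection between agreement and common knowledge goes back to [18]. The idea of encoding a computation in chains of indistinguishable words is taken from [11].

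The roles of halting and non-halting are opposite in Theorems 1 and 3. The argument of Corollary 1 therefore gives its counterpart for necessary conditions.

**Corollary 2.** *Consider any algorithm, not necessarily terminating, that declares a rational level unachievable by local filters only when this is true. There is a three-node instance (12) with $\gamma^*\ge1$ in which it rules out no positive level.*

## 7. Conclusions

In the model of [1], with a known initial network state and filters that remember their local states, the optimal $H_\infty$ consensus level cannot be approximated within any constant factor. Checkable sufficient conditions and checkable necessary conditions both leave unbounded gaps. Linear filters with finite mode memory can be arbitrarily far from optimal.

Exact design conditions must therefore restrict the network model, the filters or the criterion. Our constructions use strongly dependent local states and chains with forbidden transitions. They do not settle the case of independent links. Theorem 1 also does not cover filters required to meet one level from every initial state of the chain.

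## Appendix: Proof of Theorem 3

### A.1 Construction

A *marked word* $(\pi,h,k)$ is a word $\pi$ of length $\ell$ with marks at positions $k$ and $k+h$, where $1\le h<\ell$ and $1\le k\le\ell-h$.

We use the usual description of a computation by rows of equal length separated by $\#$. The machine has a one-sided tape, and its state is written in the scanned cell. Each symbol is determined by three adjacent symbols of the preceding row. Under this rule $\#$ reproduces itself, and a head that moves onto $\#$ disappears.

Say that $(\pi,h,k)$ *passes* if both of the following hold.

- The symbol $\pi_{k+h}$ follows from $\pi_{k-1},\pi_k,\pi_{k+1}$ by this rule, with $\pi_0=\#$.
- If $k=1$, then $\pi$ contains a halting state, and its first $h+1$ symbols are the initial configuration, padded with blanks and enclosed between two symbols $\#$.

A finite automaton can check whether a marked word passes. The machine halts if and only if some pair $(\pi^*,h^*)$ passes for every $k$. Indeed, such a word is a prefix of a correct computation on $h^*-1$ cells that reaches a halting state. Conversely, a halting computation gives such a word. Note that $(\#\#\#,1,2)$ passes for every machine.

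A *block* is a tuple $(\pi,h,k,k')$ with $1\le k,k'\le\ell-h$ and $k'\in\{k,k+1\}$. Written with two tracks of marks, the blocks form a regular language. Take a deterministic automaton for this language, and delete the states from which acceptance is impossible.

The chain starts in an idle state $\iota$ and generates a block, one marked letter per jump. It records the state of this automaton, the states of two copies of the checking automaton, the last marked letter, and the parity of the length. When the word generated so far is a block, the chain may enter a *sensing state*, from which it returns to $\iota$.

We keep the reachable states, make all permitted successors equally likely, and give every state the same holding rate $\kappa$. The chain is irreducible. Successive blocks are independent and identically distributed, and they are independent of the Poisson jump times. Each block of length $\ell$ has probability at least $a^\ell$, for a computable rational $a\in(0,1)$.

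The coefficient $c_1$ tells node 1 whether the state is idle, reading or sensing. In a reading state it also gives the parity and the current letter of $(\pi,h,k)$, with its mark. The coefficient $c_2$ does the same for $(\pi,h,k')$. For $i=1,2$, we put $\chi_i=1$ exactly in those sensing states in which the marked word of node $i$ has passed. Finally, $\chi_3=\chi_1$, and $c_3$ encodes the whole state.

Some state has $\chi_1=\chi_2=1$. By irreducibility, we can compute an integer $\kappa$ such that the principal submatrix of $\Lambda+4I$ on $\{\chi_i=0\}$ is Hurwitz for $i=1,2$. The integer $B$ is chosen in Section A.3, by a computation that does not depend on whether $\mathcal M$ halts.

### A.2 Upper bounds

For large $L$, the matrices $\Lambda+4I-4L\operatorname{diag}(\chi_i)$ are Hurwitz. By the Feynman–Kac formula, there are $C_1,\epsilon>0$ such that

$$\Big(\mathsf E\exp\Big(4\int_s^t(1-L\chi_i)\,dr\Big)\Big)^{1/4}\le C_1e^{-\epsilon(t-s)} .$$

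Consider the private observers

$$\dot z_i=z_i+L\chi_i(y_i/c_i-z_i),\qquad z_i(0)=0 .$$

Since $\xi$ is deterministic, Minkowski's inequality gives

$$
\big(\mathsf E|x(t)-z_i(t)|^4\big)^{1/4}\le\psi(t):=C_2\Big(e^{-\epsilon t}|x_0|+\int_0^te^{-\epsilon(t-s)}\|\xi(s)\|\,ds\Big).
$$

Moreover, $\|\psi\|_2^2\le C_3(x_0^2+\|\xi\|_2^2)$. The error $x-z_i$ and its derivative belong to $L_2$ almost surely, so the error tends to zero almost surely. These observers achieve a finite level. Hence $\gamma^*<\infty$ for every machine.

Suppose that $\mathcal M$ halts. Call $[t_0,t_0+1]$ *good* if the sensing state of a block with $(\pi,h)=(\pi^*,h^*)$ begins at $t_0$ and lasts throughout this interval. Every node recognizes good intervals with a finite automaton and a timer. On such an interval all three nodes measure $x+\xi^{(2)}$, up to their known scale factors.

Fix $T>2$. All nodes output zero for $t\le T$. For $t>T$, if $[t-T,t]$ contains a good interval, they take the latest one and output the common value

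$$\int_{t_0}^{t_0+1}e^{t-s}\big(x(s)+\xi^{(2)}(s)\big)\,ds .$$

Otherwise node $i$ outputs $z_i(t)$. This requires two further scalar states with resets, and timers.

The error of the common value is at most $C_T\int_{t-T}^t\|\xi\|\,ds$, for a constant $C_T$. This bound is in $L_2$, tends to zero, and vanishes when $\xi=0$. Conditions 1 and 3 of Definition 1 follow.

We always have $\hat x_3=\hat x_1$. Nodes 1 and 2 can disagree only when $t>T$ and $[t-T,t]$ contains no good interval. From any state, a good interval occurs within two time units with probability at least some $p_0>0$. By the Markov property and the Cauchy–Schwarz inequality,

$$\mathsf E|\hat x_1(t)-\hat x_2(t)|^2\le4(1-p_0)^{\lfloor T/2\rfloor/2}\,\psi(t)^2 .$$

The constant $C_3$ does not depend on $T$. Taking $T$ large proves (a).

### A.3 Lower bound

For an integer $n\ge0$, call a block *$n$-active* if its sensing state is occupied at some time in $[n,n+2]$. Let $\nu_n$ be the total length of the $n$-active blocks, and put $Y_n=\nu_n\ln(1/a)$.

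The number $\nu_n$ is at most the number of jumps in $[n,n+2]$ plus the number of jumps between the last visit to $\iota$ and time $n$. The first number is Poisson with mean $2\kappa$. The second has a geometric tail with computable constants, uniformly in $n$, because the jump chain is finite, irreducible and independent of the jump times. We can therefore compute a positive integer $c$ with $\mathsf EY_n^2\le c$ for all $n$. Set

$$J=4c,\qquad B=200\cdot3^J .$$

By Markov's inequality, for every integer $r\ge1$ the event

$$\Omega_r=\{Y_n\le J+(r-n)/2\ \text{ for all }0\le n<r\}$$

has probability at least $1-\sum_{l\ge1}c(J+l/2)^{-2}\ge1/2$.

Suppose that $\mathcal M$ does not halt and that local filters achieve $\gamma$. In *experiment $n$*, take $x_0=1$ and $\xi^{(1)}(t)=-B^{-1}e^t1_{[n,n+1]}(t)$, with all other disturbances zero. Then $x(t)=e^t$ for $t\le n$, and $x(t)=0$ for $t\ge n+1$.

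Let $X_i^n$ denote the estimates in this experiment, and put $\Delta_n=|X_1^n-X_2^n|$. Since $\Psi\ge\Delta_n^2/6$, condition (3) gives

$$
\big(\mathsf E\|\Delta_n\|_2^2\big)^{1/2}\le\sqrt6\,\gamma\big(\sqrt P+2e^n/B\big). \tag{13}
$$

Let $\mathcal G_n$ be generated by all jump times, all pairs $(\pi,h)$, and the marks of the blocks that are not $n$-active. We claim that

$$
|X_1^{n+1}(t)-X_1^n(t)|\le e^{Y_n}\,\mathsf E\big[\Delta_n(t)+\Delta_{n+1}(t)\mid\mathcal G_n\big]. \tag{14}
$$

To see this, fix the data generating $\mathcal G_n$. Let $\mathbf k$ and $\mathbf k'$ be the vectors of marks of nodes 1 and 2 in the $n$-active blocks. Every admissible pair $(\mathbf k,\mathbf k')$ has conditional probability at least $a^{\nu_n}=e^{-Y_n}$.

Put $F_i=X_i^{n+1}(t)-X_i^n(t)$. Nodes 1 and 2 have no incoming links, so $F_1$ depends only on $\mathbf k$, and $F_2$ only on $\mathbf k'$. The admissible pairs are the edges of a bipartite graph. This graph is connected, since $k'=k$ and $k'=k+1$ are allowed independently in each block. On every edge,

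$$|F_1-F_2|\le\Delta_n(t)+\Delta_{n+1}(t).$$

Because $\mathcal M$ does not halt, some vector $\mathbf k$ makes the marked word of node 1 fail in every $n$-active block. For this vector, $\chi_1=0$ throughout $[n,n+2]$. Outside that interval, experiments $n$ and $n+1$ have the same plant trajectory. Hence $F_1=0$ at this vector. Following a simple path to it bounds any value of $|F_1|$ by the sum of $\Delta_n(t)+\Delta_{n+1}(t)$ over all edges. This proves (14).

Let $X_1^\infty$ be the estimate for $x_0=1$ without disturbances. By causality, $X_1^r=X_1^\infty$ on $[0,r)$. Summing (14), we obtain on $\Omega_r$, for $r-1\le t<r$,

$$
e^t\le|e^t-X_1^\infty(t)|+|X_1^0(t)|+e^J\sum_{n<r}e^{(r-n)/2}\,\mathsf E\big[\Delta_n(t)+\Delta_{n+1}(t)\mid\mathcal G_n\big].
$$

Take norms in $L_2(\Omega_r\times[r-1,r))$. For $r\ge2$ the first two terms on the right are estimation errors, so their norms are bounded by Definition 1. Conditional expectation is a contraction in $L_2$. Thus (13) gives

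$$
\frac{e^{r-1}}{\sqrt2}\le O(1)+\sqrt6\,\gamma e^J\sum_{n=0}^{r-1}e^{(r-n)/2}\Big(2\sqrt P+\frac{2(1+e)e^n}{B}\Big).
$$

Divide by $e^r$ and let $r\to\infty$. The term containing $P$ disappears, and we obtain

$$B\le\frac{2\sqrt{12}\,e(1+e)}{\sqrt e-1}\,e^J\gamma\le110\,e^J\gamma .$$

By the choice of $B$, this implies $\gamma>1$, which proves (b). $\square$
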